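\documentclass[12pt]{article}
\usepackage{latexsym,amsfonts,amsmath}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}

\def\ex{{\rm E\,}}
\def\I{{\rm I}}
\def\F{{\cal F}}
\def\A{{\cal A}}
\def\tv{{\rm TV}}

\begin{document}

\title{The Value of Knowing the Observation Time Distribution\\
for Univariate and Multivariate Current Status Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much can be gained in the current status model by knowing the distribution $Q$ of the observation times. For univariate data, take any class of event time distributions and any loss in $[0,1]$ that does not involve $Q$. Then one rule based on $N\geq 2n$ observations comes within $C(n/N)\log(N/n)$ of the minimax risk for $n$ observations with $Q$ known, simultaneously for all $Q$. The exponent of $n/N$ is optimal. If an affine parameter, such as the density, is estimated over a convex class, knowing $Q$ reduces the minimax mean squared error in any separable norm by at most an absolute factor. Both statements fail for bivariate data. For real affine functionals on convex classes of densities on $[0,1]^d$ bounded by $M\geq2$, with $2\leq d\leq n^{1/4}$, the worst case factor is of exact order $\min\{\log M,d\log n\}$. The lower bound holds for the density at a point, over a specially constructed class of smooth densities, with smooth positive observation time densities.
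\end{abstract}

\section{Introduction}

In the current status model, independent event times $X_1,\ldots,X_n$ with distribution function $F$ are inspected at independent observation times $T_1,\ldots,T_n$ with distribution $Q$. The two samples are independent, and only the pairs $(T_i,\Delta_i)$ with $\Delta_i=\I_{[X_i\leq T_i]}$ are recorded. In the $d$-variate model $X_i$ and $T_i$ are vectors, and $\Delta_i$ lists the $d$ coordinatewise indicators. We write $P_{F,Q}$ for the law of one pair, and $f$ and $q$ for the densities of $F$ and $Q$ when they exist.

Van Es and Graafland (2017) estimate $f(x)$ in the univariate model, first with $q$ known and then with $q$ replaced by a kernel estimator. They assume that $f$ has two continuous derivatives and that $q$ is positive and has three. Both versions converge at rate $n^{-2/7}$, with the same asymptotic variance. They also propose their approach as a route to bivariate and multivariate data.

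This raises two questions. Can a known $Q$ be used to do substantially better, for instance if $q$ is rough or vanishes somewhere, or if the class or the loss is changed? And does the answer carry over to the multivariate model? The ancillarity of the $T_i$ does not settle these questions. After conditioning on the $T_i$ the least favourable $F$ can exploit the accidental gaps in the sample, so the conditional minimax risk can be much larger than the minimax risk with $Q$ known.

We show that both answers are negative. In the univariate model, knowledge of $Q$ is worth at most a constant factor in the sample size, up to a small additive error, for every bounded loss that does not involve $Q$. For affine parameters on convex classes it is worth at most an absolute factor in the mean squared error. These are lower bounds for all procedures that use $Q$, and they need no smoothness or positivity. From dimension two on, the worst case factor is unbounded. We find its exact order for real affine functionals when $d\leq n^{1/4}$.

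Earlier comparisons for current status density estimation are asymptotic and assume a regular $q$. See Groeneboom, Jongbloed and Witte (2010) for likelihood based estimators, and Efromovich (2021, 2022) for sharp minimax constants under integrated squared error. For smooth regression functions, random designs are treated by asymptotic equivalence in Brown, Cai, Low and Zhang (2002). Rules that are minimax given the design are studied by Armstrong and Koles\'ar (2018) and Hirshberg, Maleki and Zubizarreta (2019).

Comparisons for every design are known in other models. Ben-David, Lu and P\'al (2008) prove that knowing the design saves at most a constant factor in learning a noise free threshold. This corresponds to a degenerate $F$, with classification error as the loss. For other classes of classifiers see Darnst\"adt and Simon (2011), Darnst\"adt, Simon and Sz\"or\'enyi (2013) and Golovnev, P\'al and Sz\"or\'enyi (2019). Dughmi and Pour (2026) trace the gaps found there to indistinguishable designs that call for different procedures. They show that for general classes the sample size must essentially be squared, even against a weakened benchmark. For regression functions without structure the design matters greatly (Robins and Ritov, 1997). The ratio of mean squared errors that we use is the competitive ratio of Ma, Zhu, Jiao and Wainwright (2021), who show that in a bandit model it grows linearly, up to a logarithm, with the number of arms being evaluated. As far as we know, neither a comparison for all bounded decision problems nor the difference between one and two dimensions has been established for current status data.

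Section \ref{uni} contains the univariate construction and results. The multivariate model is treated in Section \ref{multi}. The longer proofs are collected in Section \ref{proofs}.

\section{Construction and results}\label{uni}

Throughout, $c$ and $C$ denote positive absolute constants, which we have not optimized, and $\tv$ is the total variation distance, with values in $[0,1]$. Classes $\F$ of distributions, and functions on them, are assumed to be Borel for the weak topology. Rules may be randomized and are required to be universally measurable. A rule is called {\em design free} if it does not depend on $Q$. In this section $d=1$.

\subsection{A transformation of the current status data}

The basic step is to turn the indicators at $m$ fixed observation times into $n$ observations at fresh random times. This cannot be done accurately for all $F$, since $F$ may put its mass in a large gap between the fixed times. We therefore construct a design free penalty that bounds the error for every $F$ and is small at the true $F$.

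Let $m\geq4n$ and $\rho=n/m$. Divide $3m$ observations into three parts $(T_i',\Delta_i')$, $(T_i'',\Delta_i'')$ and $(T_i,\Delta_i)$, $i=1,\ldots,m$. For $0<w<\pi/2$ let $\hat t(w)$ be the smallest minimizer of
$$
t\mapsto\sum_{i:\,T_i'\leq t}(\Delta_i'-\sin^2w),\qquad t\in\{-\infty,T_1',\ldots,T_m'\}.
$$
This is the inverse process of the nonparametric maximum likelihood estimator, see Groeneboom and Jongbloed (2014). Put
$$
S=\{(u,v):0<u<v<\pi/2,\ v-u<\rho\}.
$$
For $(u,v)\in S$ we always write $w=(u+v)/2$. The number of times in the second part that, according to $F$, lie on the wrong side of $\hat t(w)$ is
$$
K_F(u,v)=\#\{i:T_i''>\hat t(w),\ F(T_i'')\leq\sin^2u\}
+\#\{i:T_i''\leq\hat t(w),\ F(T_i'')\geq\sin^2v\}.
$$
The penalty is
\begin{equation}\label{pen}
\psi(F)=192\iint_S\log(2+K_F(u,v))\,du\,dv.
\end{equation}
Finally, let $\Pi_F$ be the product of the Bernoulli laws with means $F(T_1),\ldots,F(T_m)$. Under $F$ it is the conditional law of $(\Delta_1,\ldots,\Delta_m)$ given all other data.

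\begin{lem}\label{transform}
Let the data come from $P_{F_0,Q}$, with $F_0$ and $Q$ arbitrary. Then
\begin{equation}\label{penbound}
\ex\psi(F_0)\leq C\rho\log(1/\rho).
\end{equation}
Furthermore there is a random variable $Z\geq0$ with $\ex Z\leq C\rho$ such that, almost surely, some Markov kernel $\Gamma$ satisfies
\begin{equation}\label{deficiency}
\tv(\Gamma\Pi_F,P_{F,Q}^n)\leq\psi(F)+Z\quad\mbox{for all distribution functions }F.
\end{equation}
\end{lem}

The kernel $\Gamma$ and the variable $Z$ depend on $Q$. They enter only the analysis of our rules.

\subsection{The final rule with $Q$ unknown}

Let $\F$ be a class of distribution functions, $\A$ a countable set of actions and $\ell:\F\times\A\to[0,1]$ a loss. Separable action spaces with a loss continuous in the action are covered by passing to a dense subset. The minimax risk for $n$ observations with $Q$ known is
$$
R_n(Q)=\inf_\delta\sup_{F\in\F}\ex_{F,Q}\,\ell(F,\delta).
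$$

\begin{thm}\label{general}
For all $\F$, $\A$ and $\ell$ as above and all $N\geq2n$, there is a design free rule $\hat\delta$ based on $N$ observations such that
$$
\sup_{F\in\F}\ex_{F,Q}\,\ell(F,\hat\delta)\leq R_n(Q)+C\,\frac nN\log\frac Nn
\quad\mbox{for every }Q.
$$
\end{thm}

\noindent{\bf Proof}\\
Since $\ell\leq1$ we may assume $N\geq12n$. Take $m=\lfloor N/3\rfloor$ and fix all data except $\Delta_1,\ldots,\Delta_m$. Among the rules based on these indicators, let $\hat\delta$ minimize
\begin{equation}\label{criterion}
\sup_{F\in\F}\big(\ex_{\Pi_F}\ell(F,\delta)-\psi(F)\big)
\end{equation}
to within $\rho$. To be definite, list the rules that use finitely many actions with rational probabilities, and take the first that qualifies. These rules are dense in total variation. The choice is universally measurable, because suprema of Borel functions over Borel sets are.

Composing $\Gamma$ with nearly minimax rules for $Q$ shows, by (\ref{deficiency}), that the infimum of (\ref{criterion}) is at most $R_n(Q)+Z$. Hence the conditional risk of $\hat\delta$ at the true $F_0$ is at most $R_n(Q)+Z+\rho+\psi(F_0)$. Now take expectations.\hfill$\Box$\\

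The class need not be convex, so the theorem covers shape constraints such as log-concavity, as well as nonlinear parameters, tests and confidence sets. The next theorem shows that the exponent in its remainder cannot be improved.

\begin{thm}\label{sharp}
For every $\varepsilon>0$ there is a $\rho_0>0$ with the following property. If $n/N\leq\rho_0$, then there is a testing problem, with finite $\F$ and zero-one loss, in which every design free rule $\delta$ based on $N$ observations satisfies
$$
\sup_{F\in\F}\ex_{F,Q}\,\ell(F,\delta)\geq R_n(Q)+(n/N)^{1+\varepsilon}
\quad\mbox{for some }Q.
$$
\end{thm}

\subsection{Mean squared error}

Now let $\F$ be convex and let $\theta$ be an affine map from $\F$ to a separable normed space. For $n$ observations with $Q$ known put
\begin{equation}\label{rn}
r_n(Q)^2=\inf_{\tilde\theta}\sup_{F\in\F}\ex_{F,Q}\|\tilde\theta-\theta(F)\|^2.
\end{equation}
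In this setting we need neither extra observations nor an additive remainder.

\begin{thm}\label{mse}
For every convex $\F$, every affine $\theta$ and every $n$, there is a design free estimator $\hat\theta$ based on $n$ observations such that
$$
\sup_{F\in\F}\ex_{F,Q}\|\hat\theta-\theta(F)\|^2\leq C\,r_n(Q)^2\quad\mbox{for every }Q.
$$
\end{thm}

\begin{rem}{\rm
For the problem of Van Es and Graafland (2017), let $\F$ consist of the twice continuously differentiable densities on $[0,1]$ with a given bound on $|f''|$. Let $\theta(F)$ be $f(x)$, or $f$ as an element of $L_2[0,1]$ or $C[0,1]$. Then no use of $Q$ improves the maximal pointwise, integrated or uniform squared error by more than an absolute factor. Here $x$ may be a boundary point, and $Q$ may be discrete, have gaps or change with $n$. Our rules solve a minimax problem over $\F$, and we make no claim that they can be computed efficiently.}
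\end{rem}

\section{Multivariate current status data}\label{multi}

\subsection{The cost of an unknown $Q$}

Define $r_n(Q)$ by (\ref{rn}) in the $d$-variate model. Consider all convex classes $\F$ of distributions on $[0,1]^d$ with densities bounded by $M$, and all real affine functionals $\theta$ on them. For $M=\infty$ we allow all distributions on the cube. Let $\kappa_d(n,M)$ be the infimum of the numbers $\kappa$ such that each of these problems has a design free estimator with
$$
\sup_{F\in\F}\ex_{F,Q}(\hat\theta-\theta(F))^2\leq\kappa\,r_n(Q)^2\quad\mbox{for every }Q.
$$
Theorem \ref{mse} gives $\kappa_1(n,M)\leq C$.

\begin{thm}\label{multivariate}
For $2\leq d\leq n^{1/4}$ and $2\leq M\leq\infty$ we have
$$
c\min\{\log M,d\log n\}\leq\kappa_d(n,M)\leq C\min\{\log M,d\log n\}.
$$
The lower bound remains valid if we only allow $\theta(F)=f(x_0)$ for an interior point $x_0$, densities $f$ that are infinitely differentiable on the cube, and densities $q$ that are infinitely differentiable and strictly positive on the cube.
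\end{thm}

\begin{rem}{\rm
The classes in the lower bound are constructed for the purpose. They depend on $d$, $n$ and $M$, and the derivatives of $f$ and $q$ are not bounded uniformly in these parameters. Some such dependence is necessary, since the upper bound shows that the factor stays bounded for a fixed class of uniformly bounded densities. We do not know whether the upper bound extends to general norms.}
\end{rem}

\subsection{A bivariate example}

We sketch the example behind the lower bound. Let $X=(Y,Y)$, with $Y$ on a long integer grid. An inspection at $(j-\frac12,j+\frac12)$ tells us whether $Y<j$, $Y=j$ or $Y>j$. The probability that $Y$ is even has two inversion formulas,
$$
\sum_{j\ {\rm even}}P(Y=j)\qquad\mbox{and}\qquad1-\sum_{j\ {\rm odd}}P(Y=j).
$$
If every even site has $Q$-mass at least $c(\log n)/n$, the first gives an estimator with variance $O(1/\log n)$. If every odd site has such a mass, the second does.

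Van Es and Graafland (2017) also have two inversion formulas, and their optimal weights can be estimated from the data. Here the data do not tell which formula to use. We place sites of $Q$-mass zero, called holes, among either the odd or the even sites, in such a way that the two cases cannot be distinguished from $n$ observation times. We then spread the mass of $Y$ over so many holes that the outcomes $Y<j$ and $Y>j$ do not reveal their parity either. Every design free estimator then has an error of order one.

\section{Proofs}\label{proofs}

\subsection{Proof of Lemma \ref{transform}}

Write $Q$ also for the distribution function. Represent the observation times as $Q^{-1}(U_i')$, $Q^{-1}(U_i'')$ and $Q^{-1}(U_i)$, with independent uniform variables on $(0,1)$. Put $\hat z=\hat z(w)=Q(\hat t(w))$, so that $Q^{-1}(y)\leq\hat t(w)$ if and only if $y\leq\hat z$. The function $\alpha_F=\arcsin\sqrt{F\circ Q^{-1}}$ is nondecreasing. With $|\cdot|$ denoting length, let
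$$
\zeta^-=|\{\alpha_F\leq u\}|,\qquad\zeta^+=|\{\alpha_F<v\}|.
$$
Then $\zeta^-\leq\zeta^+$ and
\begin{equation}\label{count}
K_F(u,v)\geq\#\{i:\hat z<U_i''<\zeta^-\ \mbox{or}\ \zeta^+<U_i''<\hat z\},
\end{equation}
with equality almost surely for fixed $F$, $u$ and $v$. We will twice use the beta integral bound
\begin{equation}\label{beta}
\int_0^1P({\rm Bin}(m,y)\leq j)\,dy\leq\frac{j+1}m.
\end{equation}

\noindent{\em The penalty.} Take $F=F_0$ and put $\tau=(v-u)/2$. For $j\geq1$ let $E_j$ be the event that at least $j$ of the $U_i'$ lie below $\zeta^-$, and that the indicators of the $j$ largest of them have average at least $\sin^2w$. Let $E_0$ be the sure event.

Bernoulli laws with means $\sin^2w$ and $\sin^2u$ have Hellinger affinity $\cos\tau$, so their Kullback--Leibler divergence is at least $-2\log\cos\tau\geq\tau^2$. By Chernoff's bound, $E_j$ has probability at most $e^{-j\tau^2}$ given the $U_i'$.

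Suppose that $\hat z<\zeta^-$ and that exactly $j$ of the $U_i'$ lie between these two points. Then $E_j$ occurs. Indeed, for $j\geq1$, moving $\hat t(w)$ to the largest of the corresponding times adds exactly these $j$ terms to the minimized sum. Also, $\zeta^--\hat z$ is at most the length of the set of $y\in(0,\zeta^-)$ for which $(y,\zeta^-)$ contains at most $j$ of the $U_i'$. That length depends only on the $U_i'$, so (\ref{beta}) gives
$$
m\,\ex(\zeta^--\hat z)_+\leq\sum_{j\geq0}(j+1)e^{-j\tau^2}\leq4\tau^{-4}.
$$
Moving $\hat t(w)$ to the left gives the same bound for $m\,\ex(\hat z-\zeta^+)_+$. The second part is independent of $\hat z$, so $\ex K_{F_0}(u,v)\leq128(v-u)^{-4}$. By Jensen's inequality,
$$
\ex\psi(F_0)\leq C\int_0^\rho\log(2+128y^{-4})\,dy\leq C\rho\log(1/\rho).
$$

\noindent{\em The kernel.} Draw fresh uniform variables $W_1,\ldots,W_n$. We match them to distinct $U_i$ by a dyadic scheme, a familiar device in matching problems (compare Ajtai, Koml\'os and Tusn\'ady, 1984). Start at a level where each half open dyadic interval contains at most one of the $m+n$ points, and move to coarser levels. In each interval, match as many unmatched $W_j$ to unmatched $U_i$ as possible, by a fixed rule. Since $n\leq m$, each $W_j$ receives a partner $U_{\sigma(j)}$. The kernel $\Gamma$ returns the pairs $(Q^{-1}(W_j),\Delta_{\sigma(j)})$, $j=1,\ldots,n$.

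Suppose a dyadic interval of length $p$ contains $n_1$ of the $W_j$ and $n_2$ of the $U_i$. It leaves $(n_1-n_2)_+$ of the $W_j$ unmatched, and since $n\leq m/4$,
$$
\ex(n_1-n_2)_+\leq\ex n_12^{n_1-1-n_2}=np(1+p)^{n-1}(1-p/2)^m\leq np\,e^{-mp/4}.
$$
Let $b(D)$ be the expected number of pairs formed in the dyadic interval $D$, given the $U_i$. Each such pair uses a $W_j$ left unmatched by one of the halves of $D$. Hence
\begin{equation}\label{bD}
b(D)\leq n|D|,\qquad\ex b(D)\leq n|D|e^{-m|D|/8}.
\end{equation}

\noindent{\em Pairs near $\hat z$.} For an integer $K\geq0$ let $I_K(w)$ be the interval of all $z\in[0,1]$ with at most $K$ of the $U_i''$ strictly between $z$ and $\hat z(w)$. It is independent of the $U_i$, and $\ex|I_K(w)|\leq2(K+1)/m$ by (\ref{beta}). Put $\mu_K=48\log(K+2)$ and
$$
Z(w)=\sum_{K\geq0}\ \sum_{D:\ m|D|>\mu_K,\ D\cap I_K(w)\neq\emptyset}b(D).
$$
At most $|I_K(w)|/p+2$ dyadic intervals of length $p$ meet $I_K(w)$. Let $\mu$ run through the numbers $m2^{-l}$, $l\geq0$. Then (\ref{bD}) gives
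\begin{align*}
\ex Z(w)&\leq2\rho\sum_{K\geq0}\sum_{\mu>\mu_K}(K+1+\mu)e^{-\mu/8}\\
&\leq2\rho\sum_{K\geq0}\frac{K+1}{(K+2)^3}\sum_{\mu>1}(1+\mu)e^{-\mu/16}\leq C\rho.
\end{align*}

Now let $F$ be arbitrary. Let $c_F(u,v)$ be the number of matched pairs with $\alpha_F\leq u$ at the smaller point and $\alpha_F\geq v$ at the larger point. Each of these pairs spans $[\zeta^-,\zeta^+]$. Let $z$ be the point of this interval nearest to $\hat z$, and let $K=K_F(u,v)$. By (\ref{count}) we have $z\in I_K(w)$. Each pair counted by $c_F(u,v)$ was formed in a dyadic interval containing $z$. By (\ref{bD}), those intervals with $m|D|\leq\mu_K$ contribute at most $2\rho\mu_K$ pairs in expectation, and the others occur in $Z(w)$. Writing $\ex_W$ for the expectation over the $W_j$, we get
\begin{equation}\label{cross}
\ex_Wc_F(u,v)\leq96\rho\log(2+K_F(u,v))+Z(w).
\end{equation}

\noindent{\em The distance.} Put $\gamma_j=|\alpha_F(W_j)-\alpha_F(U_{\sigma(j)})|$. Given the $W_j$, the law of the copied indicators and the required law have affinity $\prod_j\cos\gamma_j$. Their total variation distance is therefore at most
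\begin{align*}
\Big(\sum_j\gamma_j^2\Big)^{1/2}&\leq\sum_{\gamma_j>\rho}\gamma_j+\rho+\frac1\rho\sum_{\gamma_j\leq\rho}\gamma_j^2\\
&\leq\rho+\frac2\rho\sum_j\int_0^\rho(\gamma_j-y)_+\,dy
=\rho+\frac2\rho\iint_Sc_F(u,v)\,du\,dv.
\end{align*}
By (\ref{cross}) and (\ref{pen}) this proves (\ref{deficiency}), with $Z=\rho+(2/\rho)\iint_SZ(w)\,du\,dv$. This variable does not depend on $F$. The area of $S$ is at most $\pi\rho/2$, so $\ex Z\leq C\rho$.\hfill$\Box$

\subsection{Proof of Theorem \ref{mse}}

We use Le Cam's inequality in the following form. If two laws, or two mixtures, $P_0$ and $P_1$ have parameter values $\theta_0$ and $\theta_1$, then under one of them the mean squared error of any given estimator is at least
\begin{equation}\label{lecam}
\tfrac14\|\theta_0-\theta_1\|^2(1-\tv(P_0,P_1)).
\end{equation}
The next lemma holds in every dimension. Let $\nu$ be the product of $Q$ and counting measure on $\{0,1\}^d$, and let $p_F$ be the $\nu$-density of $P_{F,Q}$. Write $r=r_n(Q)$, and write $\Lambda$ for the diameter of $\theta(\F)$.

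\begin{lem}\label{twopoint}
Let $\F$ be convex and $\theta$ affine. If $F,F',F''\in\F$ and $\chi^2=\int(p_F-p_{F'})^2/p_{F''}\,d\nu$ is finite, then
$$
\|\theta(F)-\theta(F')\|\leq6r\max\{1,\sqrt n\chi\}.
$$
In particular $\Lambda\leq12\sqrt n\,r$.
\end{lem}

\noindent{\bf Proof}\\
Let $\epsilon=1/(2\max\{1,\sqrt n\chi\})$, and compare $(1-\epsilon)F''+\epsilon F$ with $(1-\epsilon)F''+\epsilon F'$. The Kullback--Leibler divergence for $n$ observations is at most $2n\epsilon^2\chi^2\leq1/2$, so the total variation distance is at most $1/2$. By (\ref{lecam}) we get $r^2\geq\epsilon^2\|\theta(F)-\theta(F')\|^2/8$. For the last claim take $F''=(F+F')/2$, which gives $\chi\leq2$.\hfill$\Box$\\

If $\Lambda$ is zero or infinite the theorem is now trivial. So we assume $0<\Lambda<\infty$, and then $0<r<\infty$. Let $\A$ be a countable dense subset of $\theta(\F)$.

\medskip
\noindent{\em Fewer observations with $Q$ known.} Let $1\leq j\leq n$ and $\epsilon=j/(200n)$, and fix $F_*\in\F$. From $j$ observations we generate $n$ observations for $(1-\epsilon)F_*+\epsilon F$. Each is the next real observation with probability $\epsilon$, and is drawn from $P_{F_*,Q}$ otherwise. The real observations run out with probability at most $1/200$.

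An estimator with mean squared error at most $2r^2$ has error below $20r$, except with probability $1/200$. We solve for $\theta(F)$ and move to a point of $\A$ at distance less than $20r/\epsilon$, if there is one. This gives an $\A$-valued estimator based on $j$ observations with
\begin{equation}\label{few}
\sup_{F\in\F}P\big(\|\tilde\theta-\theta(F)\|\geq8000\,nr/j\big)\leq0.01.
\end{equation}

\noindent{\em A design free confidence ball.} Apply Lemma \ref{transform} with $j$ in place of $n$ and $m=aj$. Here $a\geq4$ is an absolute integer, so large that $\ex\psi(F_0)\leq0.02$ and $\ex Z\leq0.001$. Call a radius $h$ feasible if some $\A$-valued rule $\delta$, in the list used for (\ref{criterion}), satisfies
$$
\sup_{F\in\F}\big(\Pi_F(\|\delta-\theta(F)\|\geq h)-\psi(F)\big)<0.03.
$$
Every $h>\Lambda$ is feasible. Let $\hat h$ be the smallest feasible radius of the form $2^i\Lambda/\sqrt n$, $i\geq0$. Report the open ball of radius $\hat h$ around the value of the first corresponding rule. It misses $\theta(F_0)$ with probability at most $0.05$.

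On the event $Z<0.02$, which has probability at least $0.95$, every $h\geq8000\,nr/j$ is feasible by (\ref{deficiency}) and (\ref{few}). Since $\Lambda/\sqrt n\leq12r$, we then have $\hat h\leq16000\,nr/j$. Call the ball good if it contains $\theta(F_0)$ and its radius satisfies this bound. Thus $3aj$ observations give a ball that is good with probability at least $0.9$.

\medskip
\noindent{\em Combination.} We take majorities and then intersect over confidence levels, as in Devroye, Lerasle, Lugosi and Oliveira (2016). Let $k_*=\lfloor n/(3a)\rfloor$. For each $k\leq k_*$ construct $k$ balls from disjoint parts of the data, with $j=\lfloor n/(3ak)\rfloor\geq n/(6ak)$. Let $O_k$ be the open set of points that lie in more than half of them.

By Chernoff's bound, more than half of these balls are good, except with probability $(2\sqrt{0.09})^k=0.6^k$. In that case $\theta(F_0)\in O_k$. Moreover, every point of $O_k$ then lies in a good ball, and hence within $Ckr$ of $\theta(F_0)$.

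Let $\hat\theta$ be the first point of $\A\cap\bigcap_{l=k}^{k_*}O_l$, for the smallest $k\leq k_*+1$ for which this set is not empty. The preceding paragraph gives, for $k\leq k_*$,
$$
P(\|\hat\theta-\theta(F_0)\|>Ckr)\leq\sum_{l\geq k}0.6^l.
$$
For $k>k_*$ the left side is zero, because $\Lambda\leq12nr\leq36akr$. Summing these tail bounds proves the theorem.\hfill$\Box$

\subsection{Observation time distributions with hidden holes}

Both lower bounds rest on the next lemma. Nearly indistinguishable Poisson mixtures are the standard tool for lower bounds on support size estimation, see Wu and Yang (2019), and also Ma et al.\ (2021). We give an explicit version.

\begin{lem}\label{holes}
Let $A$ and $B$ be disjoint sets with $J$ elements each, and let $*$ be a further point. Let $k\geq1$ be an integer, $0<\eta\leq1/8$ and $4J\eta k\leq N$. There are random probability measures $Q_A$ and $Q_B$ on $A\cup B\cup\{*\}$, each with finitely many possible values, such that
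\begin{enumerate}
\item[(i)] $Q_A$ gives mass at least $\eta k/(3N)$ to each point of $B$, and $Q_A(A\cup B)\leq2J\eta k/N$;
\item[(ii)] the events $Q_A\{a\}=0$, $a\in A$, are independent and have probability at least $9^{-k}$;
\item[(iii)] the same holds with $A$ and $B$ interchanged;
\item[(iv)] $\tv(\ex Q_A^N,\ex Q_B^N)\leq2J(8\eta)^k+2e^{-N/4}$.
\end{enumerate}
\end{lem}

\noindent{\bf Proof}\\
Consider the polynomial
$$
H(y)=\sum_{i=0}^{k-1}\binom{2k-1}{i}y^i(1-y)^{2k-1-i}=\sum_jc_jy^j.
$$
By the binomial theorem $1-H(y)$ is divisible by $y^k$. So $c_0=1$, and the other nonzero coefficients have $k\leq j<2k$. Also $\sum_jc_j=H(1)=0$ and $\sum_j|c_j|\leq9^k$. Hence the positive and negative parts of $\sum_jc_j\delta_{\eta j}$ have the same mass, which lies in $[1,9^k]$. Normalize them to probability measures $\mu_0$ and $\mu_1$. Both are concentrated on $[0,2\eta k]$, we have $\mu_0\{0\}\geq9^{-k}$, and $\mu_1$ is concentrated on $[\eta k,2\eta k]$.

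The signed measure $\sum_jc_j{\rm Poi}(\eta j)$ equals $H({\rm Poi}(\eta))$, with convolution as the product. Since $\|\delta_0-{\rm Poi}(\eta)\|_1\leq2\eta\leq1$, its $\ell_1$ norm is at most $4^k(2\eta)^k$. So the Poisson mixtures over $\mu_0$ and $\mu_1$ are within $(8\eta)^k$ in total variation.

Draw independent weights $\lambda_a$, from $\mu_0$ on $A$ and from $\mu_1$ on $B$, and put $\lambda_*=2N$. Let $Q_A$ be proportional to these weights, and define $Q_B$ symmetrically. The total weight lies in $[2N,3N]$, which gives (i)--(iii).

Given the weights, draw independent counts with laws ${\rm Poi}(\lambda_a)$. The two unconditional laws of the vector of counts are within $2J(8\eta)^k$. List the counted points in random order. Given the weights and the total count, they form an i.i.d.\ sample from $Q_A$ or $Q_B$. The total is Poisson with mean at least $2N$, so it is below $N$ with probability at most $e^{-N/4}$. Keeping the first $N$ points proves (iv).\hfill$\Box$

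\subsection{Proof of Theorem \ref{sharp}}

Fix an integer $k>\max\{2,2/\varepsilon\}$. In this proof $\rho=n/N$, and implied constants may depend on $k$. Put
$$
\eta=\rho^{2/k}/8,\qquad J=\lceil2\cdot9^k\log(1/\rho)\rceil,\qquad\gamma=1/(2J+1).
$$
For small $\rho$ we have $4J\eta k\leq1$. Let $A$ and $B$ be the odd and the even numbers in $\{1,\ldots,2J\}$, and let $*=0$. For $1\leq j\leq2J$, let $F_j$ be obtained from the uniform distribution on $\{1,\ldots,2J+1\}$ by moving the atom at $j+1$ to $j$. Thus $F_j(i)=\gamma i+\gamma\I_{[i=j]}$ for $0\leq i\leq2J$. The problem is to decide whether $j$ is odd or even.

Draw $Q_A$ from Lemma \ref{holes} and let $j$ be its first hole in $A$. If there is none, which has probability at most $\rho^2$, take any $j\in A$. Outside this event, the indicator at every observed time $i$ has mean $\gamma i$. Do the same for $B$. By (iv) and $N\geq1/\rho$, the two resulting laws of the data are within
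$$
2J\rho^2+2e^{-N/4}+2\rho^2=O(\rho^2\log(1/\rho))
$$
in total variation. So every design free test has error probability at least $\frac12-O(\rho^2\log(1/\rho))$ for one of these pairs $(F_j,Q)$.

Now let such a $Q$ be known. By symmetry, suppose that every point of $B$ has mass at least $q_0=\eta k/(3N)$. Retain an observation with $T=i\in B$ with probability $q_0/Q\{i\}$, and discard all others. At least one of $n$ observations is retained with probability $1-(1-Jq_0)^n\geq nJq_0/2$.

For the first retained pair, $T$ is uniform on $B$. So $G=\Delta-\gamma T-\gamma/(2J)$, which lies in $[-1,1]$, has mean $\gamma/(2J)$ if $j\in B$ and mean $-\gamma/(2J)$ if $j\in A$. Decide for $B$ with probability $(1+G)/2$, and toss a fair coin if nothing is retained. This shows that
$$
R_n(Q)\leq\tfrac12-nq_0\gamma/8.
$$
The last term is of order $\rho^{1+2/k}/\log(1/\rho)$. As $\rho\to0$ it dominates both $\rho^2\log(1/\rho)$ and $\rho^{1+\varepsilon}$.\hfill$\Box$

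\subsection{Proof of the lower bound in Theorem \ref{multivariate}}

If $M\leq n^2$, put $s=\sqrt M$ and $p=1$. Otherwise put $s=n$ and $p=\lfloor\min\{d/2,\log M/(2\log n)\}\rfloor$. In both cases
$$
s\leq n,\quad1\leq p\leq s^{1/4},\quad2p\leq d,\quad s^{2p}\leq M,\quad
p\log s\geq\tfrac14\min\{\log M,d\log n\}.
$$
It suffices to obtain a ratio of at least $cp\log s$. The ratio is at least one in any nontrivial problem, so we may assume that $s$ exceeds a large absolute constant. Put
$$
k=\lfloor(\log s)/25\rfloor,\quad\eta=e^{-50}/8,\quad b=\lceil s^{1/10}\rceil,\quad m=\lceil s^{3/5}\rceil.
$$
We work on the cube $[-1,2bm+2]^d$, with side $a=2bm+3$, and rescale it to $[0,1]^d$ afterwards.

\medskip
\noindent{\em The class.} Consider all laws of $Y=(Y_1,\ldots,Y_p)$ of the following kind. With probability $1/4$ all coordinates equal $0$, with probability $1/4$ they all equal $2bm+1$, and otherwise they all lie in $\{1,\ldots,2bm\}$. Moreover
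$$
\vartheta=P(Y_l\in\{2,4,\ldots,2bm\})\in[0,\tfrac12]
$$
is the same for all $l$. These laws form a compact convex set.

Let $g$ and $\tilde g$ be infinitely differentiable densities, bounded by $4$ and supported in $(-\frac14,\frac14)$, with $g(0)>0=\tilde g(0)$. For $l\leq p$, let coordinates $2l-1$ and $2l$ of $X$ be $Y_l+\xi_{2l-1}$ and $Y_l+\xi_{2l}$. Given $Y$, the $\xi_i$ are independent with density $g$, except that $\xi_1$ has density $2\vartheta g+(1-2\vartheta)\tilde g$ when $Y=0$. The other $d-2p$ coordinates of $X$ are uniform on $[-1,2bm+2]$ and independent of everything else.

The density $f$ of $X$ is smooth on the cube and affine in the law of $Y$, so we obtain a convex class $\F$. After rescaling, its densities are bounded by $(4a)^{2p}\leq s^{2p}\leq M$. Furthermore
$$
f(0)=\tfrac12\,g(0)^{2p}a^{2p-d}\,\vartheta.
$$
So estimating the density at the origin is the same problem as estimating $\vartheta$.

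\medskip
\noindent{\em The observation times.} Let $A$ and $B$ be the sets of sites $(l,j)$, $1\leq l\leq p$, $1\leq j\leq2bm$, with $j$ odd and even respectively. Then $J=pbm\leq4s^{0.95}$ and $4J\eta k\leq s\leq n$. So Lemma \ref{holes} applies with $N=n$.

Identify $*$ with $(-\frac12,\ldots,-\frac12)$. Identify $(l,j)$ with the point obtained from it by changing coordinates $2l-1$ and $2l$ to $j-\frac12$ and $j+\frac12$. The open cube of side $\frac12$ centred at a site is called its box. To generate $T$, draw a site from $Q_A$ or $Q_B$ and add independent noise with density $g$ to each coordinate. With probability $n^{-2}$, replace the result by a uniform point of the large cube. The resulting $q$ is smooth and strictly positive.

If $T$ lies in the box of $(l,j)$, then indicators $2l-1$ and $2l$ equal $\I_{[Y_l<j]}$ and $\I_{[Y_l\leq j]}$. The other indicators among the first $2p$ are zero, and in the box of $*$ all of the first $2p$ are zero. Given $T$, the last $d-2p$ indicators are independent of the others, with a law that does not depend on $F$.

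\medskip
\noindent{\em The risk with $q$ known.} Let $q$ come from $Q_A$. The box of each $(l,j)\in B$ has probability $q_{lj}\geq\eta k/(6n)$. Let $n_{lj}$ be the number of observations in this box whose indicators show that $Y_l=j$. Then
$$
\tilde\vartheta=\frac1{np}\sum_{(l,j)\in B}\frac{n_{lj}}{q_{lj}}
$$
is unbiased. Since the boxes are disjoint, its variance is at most
\begin{equation}\label{known}
\frac1{np^2}\sum_{(l,j)\in B}\frac{P(Y_l=j)}{q_{lj}}\leq\frac3{p\eta k}.
\end{equation}
If $q$ comes from $Q_B$, the corresponding sum over $A$ estimates $\frac12-\vartheta$, with the same bound.

\medskip
\noindent{\em The risk with $q$ unknown.} Divide $\{1,\ldots,2bm\}$ into $m$ blocks of $2b$ consecutive numbers, and draw $Q_A$. For each $l$, let $j_{li}$ be the first odd $j$ in block $i$ for which $(l,j)$ is a hole. If there is none, take any odd $j$ in that block. As $9^k\leq s^{0.09}$, the probability that this happens for some $l$ and $i$ is at most
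$$
pm\exp(-b9^{-k})\leq s\exp(-s^{0.01}).
$$
Let $Y$ have mass $1/(2m)$ at each of the $m$ vectors $(j_{1i},\ldots,j_{pi})$, in addition to its two prescribed atoms. This defines a prior on $(F,q)$ with $\vartheta=0$. Using $Q_B$ and even sites gives a prior with $\vartheta=\frac12$.

Ignore the uniform replacements, which changes the law of the data by at most $1/n$. Suppose that all $(l,j_{li})$ are holes. An observation at a site $(l,j)$, with $j$ in block $i$, then has $Y_l\neq j$. Its two relevant indicators are equal, and their mean is either $\frac14+\frac{i-1}{2m}$ or $\frac14+\frac i{2m}$.

Replace this mean by $\frac14+\frac i{2m}$ in both cases. The new mean lies in $[\frac14,\frac34]$, so the Kullback--Leibler divergence is at most $2/m^2$ for each observation in $A\cup B$. By (i) the expected number of such observations is at most $s$. By Pinsker's inequality, the law of the data changes by at most $\sqrt s/m\leq s^{-1/10}$.

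After this replacement, the data are obtained from the sampled sites by the same Markov kernel under both priors. By (iv) and $(8\eta)^k\leq e^{50}s^{-2}$, the two mixtures are therefore within
$$
8e^{50}s^{-1.05}+2e^{-n/4}+2\big(n^{-1}+s\exp(-s^{0.01})+s^{-1/10}\big)
$$
in total variation. Since $n\geq s$, this tends to zero as $s\to\infty$. By (\ref{lecam}), every design free estimator of $\vartheta$ has mean squared error at least $1/20$ for one of these pairs $(F,q)$. Comparison with (\ref{known}) gives a ratio of at least $p\eta k/60\geq cp\log s$.\hfill$\Box$

\begin{rem}{\rm
The example also shows that Theorem \ref{general} fails for $d=2$. Take $M=\infty$ and test $\vartheta=0$ against $\vartheta=\frac12$. Every design free test based on $n$ observations has error probability at least $\frac12-o(1)$ for one of the pairs above. With $q$ known, $\lceil n/\sqrt{\log n}\,\rceil$ observations already give an unbiased estimator with variance $O(1/\sqrt{\log n})$, and hence a test whose error probability tends to zero.}
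\end{rem}

\subsection{Proof of the upper bound in Theorem \ref{multivariate}}

As before we may assume $0<\Lambda<\infty$. Given $T_1,\ldots,T_n$, let $\hat\theta$ be the first rational valued function of the indicators, in a fixed list, whose maximal conditional mean squared error over $\F$ is within $\Lambda^2/n$ of the infimum. This estimator is design free, and $\Lambda^2/n\leq144r^2$ by Lemma \ref{twopoint}. Put
$$
L=\log\big(4\min\{M,(2n+1)^d\}\big),\qquad n_*=n/L,\qquad s=r\sqrt L,\qquad b=54n_*s.
$$
It suffices to find an estimator, which may depend on $Q$, whose maximal conditional mean squared error has expectation at most $Cs^2$.

\medskip
\noindent{\em A linear estimator.} This step is the duality argument of Donoho and Liu (1991) and Juditsky and Nemirovski (2009), in the $\chi^2$ form of Polyanskiy and Wu (2019). Write $P_F\phi=\int\phi\,p_F\,d\nu$. For $|\phi|\leq b$ and $F,F',F''\in\F$, with $\bar F=(F+F'+F'')/3$, define
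$$
\Psi(\phi;F,F',F'')=\theta(F)-\theta(F')-(P_F-P_{F'})\phi+\frac{P_{\bar F}\phi^2}{36n_*s}.
$$
For a given triple, the function $\phi=18n_*s(p_F-p_{F'})/p_{\bar F}$, with $0/0=0$, is bounded by $b$. Put $y^2=n_*\int(p_F-p_{F'})^2/p_{\bar F}\,d\nu$. Since $L\geq1$, Lemma \ref{twopoint} shows that for this $\phi$
$$
\Psi\leq6s\max\{1,y\}-9sy^2\leq6s.
$$

The minimax theorem of Fan (1953) states that $\min\sup=\sup\min$ for a real function that is convex and lower semicontinuous in its first argument, on a compact convex set, and concave in its second argument, on a convex set. It applies here, because $\{|\phi|\leq b\}$ is weakly compact in $L_2(\nu)$ and $\Psi$ is affine in the triple. So one $\phi$ satisfies $\Psi\leq6s$ for all triples. Dropping the last term of $\Psi$, and then taking $F=F'=F''$, we find a constant $a$ such that
\begin{equation}\label{linear}
|\theta(F)-a-P_F\phi|\leq6s,\qquad P_F\phi^2\leq216n_*s^2\leq b^2/n_*
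\qquad\mbox{for all }F\in\F.
\end{equation}
Our estimator is $a+n^{-1}\sum_i\phi(T_i,\Delta_i)$.

\medskip
\noindent{\em Conditioning on the observation times.} Let $\Delta(x,t)$ be the vector of indicators for event time $x$ and observation time $t$, and put $h_x(t)=\phi(t,\Delta(x,t))/b$. Let $Q_n$ be the empirical measure of the $T_i$, and define
$$
V(h)=Q_nh-Qh-\tfrac14(Q_nh^2+Qh^2).
$$
If a countable class ${\cal H}$ of functions bounded by one has at most $K$ restrictions to any $2n$ points, then
\begin{equation}\label{offset}
\ex\exp\Big(\frac n4\sup_{h\in{\cal H}}V(h)\Big)\leq K.
\end{equation}
This follows by offset symmetrization, as in Liang, Rakhlin and Sridharan (2015). With an independent copy $T_i'$ of the sample and random signs $e_i$, Jensen's inequality bounds the left side by
$$
\ex\sup_h\exp\sum_i\Big(\frac{e_i(h(T_i)-h(T_i'))}4-\frac{h(T_i)^2+h(T_i')^2}{16}\Big).
$$
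For each restriction the expectation over the signs is at most one, since $\cosh y\leq e^{y^2/2}$.

Let $V_x=\max\{0,V(h_x),V(-h_x),V(h_x^2)\}$. If $M\geq(2n+1)^d$, put $V^*=\sup_{x\in\mathbb R^d}V_x$. By left continuity this is a supremum over rational $x$, and the functions $h_x$ have at most $(2n+1)^d$ restrictions to $2n$ points. If $M<(2n+1)^d$, put
$$
V^*=\frac4n\log\Big(M\int_{[0,1]^d}e^{nV_x/4}\,dx\Big).
$$
In both cases $\int V_x\,dF(x)\leq V^*$ for all $F\in\F$, in the second case by Jensen's inequality. In both cases (\ref{offset}) gives $\ex e^{nV^*/4}\leq e^L$. Hence $\ex(V^*)^2\leq C/n_*^2$.

Since $h_x^4\leq h_x^2$, the inequality $V(h_x^2)\leq V_x$ gives $Q_nh_x^2\leq2Qh_x^2+2V_x$. Then $V(\pm h_x)\leq V_x$ gives the same bound for $|Q_nh_x-Qh_x|$. Given the $T_i$, our estimator has mean $a+b\int Q_nh_x\,dF(x)$ and variance at most $n^{-1}b^2\int Q_nh_x^2\,dF(x)$. By (\ref{linear}) we have $\int Qh_x^2\,dF(x)\leq1/n_*$. So for every $F\in\F$ the conditional mean squared error is at most
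$$
\Big(6s+2b\Big(\frac1{n_*}+V^*\Big)\Big)^2+\frac{2b^2}n\Big(\frac1{n_*}+V^*\Big).
$$
This bound does not depend on $F$, and its expectation is at most $Cs^2=CLr^2$. Finally, $L\leq C\min\{\log M,d\log n\}$.\hfill$\Box$

\section*{References}

{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Ajtai, M., Koml\'os, J. and Tusn\'ady, G. (1984). On optimal matchings. {\em Combinatorica} 4.
\item Armstrong, T.B. and Koles\'ar, M. (2018). Optimal inference in a class of regression models. {\em Econometrica} 86.
\item Ben-David, S., Lu, T. and P\'al, D. (2008). Does unlabeled data provably help? Worst-case analysis of the sample complexity of semi-supervised learning. {\em Proc. COLT}.
\item Brown, L.D., Cai, T.T., Low, M.G. and Zhang, C.-H. (2002). Asymptotic equivalence theory for nonparametric regression with random design. {\em Ann. Statist.} 30.
\item Darnst\"adt, M. and Simon, H.U. (2011). Smart PAC-learners. {\em Theoret. Comput. Sci.} 412.
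\item Darnst\"adt, M., Simon, H.U. and Sz\"or\'enyi, B. (2013). Unlabeled data does provably help. {\em Proc. STACS}.
\item Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R.I. (2016). Sub-Gaussian mean estimators. {\em Ann. Statist.} 44.
\item Donoho, D.L. and Liu, R.C. (1991). Geometrizing rates of convergence, III. {\em Ann. Statist.} 19.
\item Dughmi, S. and Pour, A.F. (2026). Relatively smart: a new approach for instance-optimal learning. arXiv:2603.01346.
\item Efromovich, S. (2021). Sharp minimax distribution estimation for current status censoring with or without missing. {\em Ann. Statist.} 49.
\item Efromovich, S. (2022). Efficient nonparametric estimation of distribution for current status censoring. {\em Electron. J. Statist.} 16.
\item Van Es, B. and Graafland, C.E. (2017). Nonparametric kernel density estimation for univariate current status data. arXiv:1707.00544.
\item Fan, K. (1953). Minimax theorems. {\em Proc. Nat. Acad. Sci. USA} 39.
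\item Golovnev, A., P\'al, D. and Sz\"or\'enyi, B. (2019). The information-theoretic value of unlabeled data in semi-supervised learning. arXiv:1901.05515.
\item Groeneboom, P. and Jongbloed, G. (2014). {\em Nonparametric Estimation under Shape Constraints}. Cambridge University Press.
\item Groeneboom, P., Jongbloed, G. and Witte, B.I. (2010). Maximum smoothed likelihood estimation and smoothed maximum likelihood estimation in the current status model. {\em Ann. Statist.} 38.
\item Hirshberg, D.A., Maleki, A. and Zubizarreta, J.R. (2019). Minimax linear estimation of the retargeted mean. arXiv:1901.10296.
\item Juditsky, A. and Nemirovski, A. (2009). Nonparametric estimation by convex programming. {\em Ann. Statist.} 37.
\item Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. {\em Proc. COLT}.
\item Ma, C., Zhu, B., Jiao, J. and Wainwright, M.J. (2021). Minimax off-policy evaluation for multi-armed bandits. arXiv:2101.07781.
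\item Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
\item Robins, J.M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. {\em Statist. Med.} 16.
\item Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. {\em Ann. Statist.} 47.
\end{list}}

\end{document}
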